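# The Trade-off Between Rate, Error and Acceptance in Postselected Entanglement-Assisted Communication Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In postselected communication the receiver may reject a transmission, and errors are counted only among the accepted ones. Let $C(W,r)$ be the entanglement-assisted capacity of a channel $W$ when the acceptance over $n$ uses must be at least $e^{-nr-o(n)}$. Single-letter formulas are known for $r=0$ and for unconstrained acceptance, $r=\infty$. We show that these are the only computable cases. For every fixed $0<r<\infty$, no algorithm approximates $C(W,r)$ to arbitrary precision, even for classical memoryless channels with rational transition probabilities. We also give an exact multi-letter expression for $C(W,r)$. We then fix a constant acceptance level in $(0,1]$ and show that no algorithm, given a channel and a positive rate, approximates the postselected error exponent within any fixed additive error. At acceptance one, this exponent is the entanglement-assisted reliability function. Throughout, the alphabets are part of the input, and the shared state is arbitrary, with finite but unbounded dimension. The proofs combine $\mathrm{MIP}^*=\mathrm{RE}$ with a new packing inequality that holds at every blocklength.

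*Index Terms-* postselected communication, acceptance, entanglement assistance, reliability function, undecidability.

## I. Introduction

A measurement with a reject outcome can be much more reliable, on the occasions when it decides, than one that must always decide. Regula, Lami and Wilde [2] found the minimum of this postselected error for two quantum states. Gupta and Gupta [1] showed that measurements with the same minimum error can differ greatly in how often they decide. They called this probability the *acceptance* and maximized it. For many copies of two states, Ji and Regula [3] found the trade-off between the error exponents and an exponentially decaying acceptance.

The corresponding question for communication is raised in the conclusions of [1]: what is the postselected capacity once acceptance is accounted for? With shared entanglement, both extremes are known. At subexponentially decaying acceptance it is the entanglement-assisted capacity [4], by the exponential strong converse [5]. With no constraint on acceptance, Ji, Regula and Wilde [6] expressed it as a semidefinite program, and showed that nonsignalling correlations give the same value. One would expect a Rényi-type formula to connect the two extremes. We show that no computable formula does.

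Table I lists the closest undecidability results. None of them concerns an asymptotic quantity of a memoryless classical channel with one sender and one receiver.

| Ref | Setting | Undecidable quantity |
|---|---|---|
| [7] | Classical channels with memory | Capacity |
| [8] | Multiple access, entangled senders | Achievability of a rate pair |
| [9] | Covert channels with entanglement | Entangled capacity |
| [10] | Classical-quantum channels, maximally entangled states, projective decoders | One-shot zero-error capacity |
| [11] | Quantum channels, no assistance | Quantum capacity |
| This work | Memoryless classical channels, arbitrary entanglement | Capacity and error exponent at a prescribed acceptance |

*Table I: Related undecidability results.*

*Contributions:* The results are as follows.

1. **Capacity at a prescribed acceptance -** We give an exact multi-letter expression for $C(W,r)$ and prove that $W\mapsto C(W,r)$ is uncomputable for each $0<r<\infty$. At each such $r$, nonsignalling assistance strictly outperforms entanglement on some channel.

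2. **Error exponent at a prescribed acceptance -** For each fixed acceptance level in $(0,1]$, the error exponent, as a function of the channel and the rate, cannot be approximated within any additive constant. This covers decoding with an erasure option [12] and the ordinary reliability function, both with entanglement assistance.

3. **A packing inequality -** We start from $\mathrm{MIP}^*=\mathrm{RE}$ [13] and the game graph of [14], whose one-shot independence problem was studied further in [15]. A code, however, uses many copies jointly, chooses its own questions, and may succeed only rarely. Theorem 1 bounds all such behaviour, for every shared state.

*Notation:* Logarithms are natural and $[k]=\{1,\dots,k\}$. All Hilbert spaces are finite-dimensional. An *effect* is an operator between $0$ and $I$. For a positive operator $\omega$ shared by Alice and Bob, $\langle O\rangle=\operatorname{Tr}(\omega O)$. We write $\langle AB\rangle$ for $\langle A\otimes B\rangle$, where $A$ is Alice's operator and $B$ is Bob's. For $X\ge0$ and $t>0$, put $\phi_t(X)=tX(I+tX)^{-1}$. A channel is *rational* if its transition probabilities are.

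*Organization:* Section II gives the model and Section III states the packing inequality. Section IV treats exponentially decaying acceptance, and Section V treats constant acceptance. Section VI concludes. The supporting operator inequalities are proved in the appendices.

## II. System Model

Let $W(o|\xi)$ be a channel with finite input and output alphabets, and let $W^n$ denote $n$ independent uses.

**Definition 1 (Code).** An $(n,M)$ code consists of a shared state $\omega$, a POVM $\{A_{\xi|m}\}_\xi$ over input words for each message $m\in[M]$, and operators $B_{m|o}\ge0$ with $\sum_mB_{m|o}\le I$ for each output word $o$. Bob's remaining outcome rejects. He declares $m'$ when $m$ was sent with probability
$$P(m'|m)=\sum_{\xi,o}W^n(o|\xi)\langle A_{\xi|m}B_{m'|o}\rangle .$$
The acceptance, the probability of correct decoding and the postselected error are
$$P_{\rm acc}=\frac1M\sum_{m,m'}P(m'|m),\qquad P_{\rm cor}=\frac1M\sum_mP(m|m),\qquad \varepsilon=1-\frac{P_{\rm cor}}{P_{\rm acc}} .$$

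A shared random permutation of the messages makes their individual acceptances and errors equal. Hence the worst-case criterion of [6] gives the same quantities.

**Definition 2 (Capacity at acceptance exponent $r$).** For $r\in[0,\infty]$, $C(W,r)$ is the supremum of $\liminf\frac1n\log M$ over sequences of codes with $P_{\rm acc}>0$, $\varepsilon\to0$ and $\limsup\frac1n\log(1/P_{\rm acc})\le r$.

**Definition 3 (Error exponent at acceptance $\alpha$).** For $\alpha\in(0,1]$, let $\varepsilon_n$ be the infimum of $\varepsilon$ over $(n,\lceil e^{nR}\rceil)$ codes with $P_{\rm acc}\ge\alpha$. Then $E(W,R,\alpha)=\limsup\frac1n\log(1/\varepsilon_n)$.

Classical channels are special quantum channels, so the uncomputability results below also hold when quantum channels are allowed as inputs.

## III. Conflict Graphs and a Packing Inequality

**Definition 4 (Conflict graph).** A conflict graph has vertex set $\mathcal X=[k]\times[\ell]$, with $k,\ell\ge2$, and a symmetric irreflexive relation $\sim$ such that $(q,a)\sim(q,a')$ whenever $a\ne a'$. We call $q$ a question and $a$ an answer, and put $L=k\ell$.

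- The graph is *solvable* if there are projections $\Pi_x$ on a nonzero space with $\sum_a\Pi_{q,a}=I$ for all $q$, and $\Pi_x\Pi_y=0$ whenever $x\sim y$.
- It is *frustrated* if, for every state and all POVMs $\{A_{q,a}\}_a$ and $\{B_{q,a}\}_a$, some pair $q,q'$ satisfies
$$\sum_{a,a':\,(q,a)\sim(q',a')}\langle A_{q,a}B_{q',a'}\rangle\ge\tfrac18 .$$

**Fact 1** ([13, Theorem 12.7 and its completeness proof]). An algorithm maps each Turing machine to a finite two-player game with the following properties. If the machine halts, the game is won with certainty by a finite-dimensional strategy on a vector $\psi$ whose measurement operators are projections satisfying $(\Pi\otimes I)\psi=(I\otimes\Pi)\psi$. Otherwise, every finite-dimensional strategy wins with probability at most $1/2$.

**Lemma 1.** *An algorithm maps each Turing machine to a conflict graph that is solvable if the machine halts and frustrated otherwise.*

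*Proof.* Take the disjoint union of the two players' question sets and a common answer set. Join different answers to the same question. Also join two vertices if their questions are asked together with positive probability and their answers lose. If the machine does not halt, the graph is frustrated by Fact 1.

If it halts, the identity in Fact 1 shows that each $\Pi_x$ commutes with Alice's reduced state. Restrict the projections to its support. For $x\sim y$ we have $(\Pi_x\Pi_y\otimes I)\psi=(\Pi_x\otimes\Pi_y)\psi=0$, so $\Pi_x\Pi_y=0$ there. ∎

A solvable graph gives Bob a test. Alice measures $\{\Pi_{q,a}\}_a$ on half of a maximally entangled state and obtains a vertex $x=(q,a)$. Bob *tests* a vertex $y$ by measuring the transpose of $\Pi_y$. The test has the following property.

**(T)** The vertex $x$ always passes, a vertex $y\sim x$ never passes, and for each $q'$ the passing probabilities of the vertices $(q',a')$ sum to one.

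**Example 1.** Let $k=3$ and $\ell=2$, and let equal answers to different questions conflict. For given POVMs put $c_{qq'}=\langle(A_{q,1}-A_{q,2})(B_{q',1}-B_{q',2})\rangle$. If every conflict probability were below $1/8$, then $2\sum_qc_{qq}-\sum_{q\ne q'}c_{qq'}>9$. But the $c_{qq'}$ are inner products of vectors of norm at most one, and the coefficient matrix has norm $3$, so this sum is at most $9$. The graph is therefore frustrated. Still, (T) is realized by the nonsignalling box whose two answers are uniform and agree exactly when the questions agree.

For an integer $N\ge1$ put $\mathcal Z=\mathcal X\times[N]$. For words $z=(x,u)$ and $z'=(x',u')$ in $\mathcal Z^n$, let $D(z,z')=D(x,x')$ be the number of positions $i$ with $x_i\sim x'_i$.

**Theorem 1 (Packing inequality).** *From $k$ and $\ell$ one can compute rationals $1\le\kappa<k$, $0<\beta<1$ and $K\ge1$ with the following property. For every frustrated graph, all $n\ge0$ and $N\ge1$, every state, and all effects $A_z,B_z$ indexed by $\mathcal Z^n$,*
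$$\sum_z\langle A_zB_z\rangle\le(\kappa N)^n+K^n\Big(\sum_{D(z,z')>\beta n}\langle A_zB_{z'}\rangle\Big)^{1/2}.\tag{1}$$

*Proof.* See Appendix B. ∎

**Remark 1.** The effects need not form measurements. For a solvable graph, tensor products of the $\Pi_x$ and their transposes make the left side of (1) equal to $(kN)^n$ and the last sum zero. The channels below turn the gap between $\kappa$ and $k$ into a gap in performance.

## IV. Case: Acceptance Decays Exponentially, i.e. $0<r<\infty$

### A. An exact expression for the capacity

**Theorem 2.** *For $0<r<\infty$,*
$$C(W,r)=\sup\Big\{\tfrac1n\log\big[M(1-\varepsilon)\big]:\ n\ge1,\ (n,M)\text{ codes with }P_{\rm cor}>e^{-nr}\Big\}.\tag{2}$$

*Proof.* Take a sequence as in Definition 2. Since $r>0$, adding $o(n)$ idle uses makes its codes feasible in (2) without changing the limiting rate. This proves "$\le$".

Conversely, take a feasible code. We may assume $M(1-\varepsilon)>1$. Use it $t$ times, with an outer code of $M'=\lfloor[M(1-\varepsilon)]^t/t\rfloor$ independent uniform words of $[M]^t$ drawn from shared randomness. Bob accepts if all blocks are accepted and the result matches exactly one outer codeword. He is correct with probability at least $P_{\rm cor}^t(1-1/t)$. He is wrong with probability at most $P_{\rm acc}^tM'/M^t\le P_{\rm cor}^t/t$. Letting $t\to\infty$ proves "$\ge$". ∎

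**Remark 2.** Let $R_{\rm sc}$ be the largest rate at which the classical strong converse exponent [16] is at most $r$. That exponent is unchanged by entanglement, since the meta-converse applies to nonsignalling codes [17]. Since $M(1-\varepsilon)\ge MP_{\rm cor}$, we get $R_{\rm sc}-r\le C(W,r)\le R_{\rm sc}$. At fixed $r$, the capacity can thus be approximated within additive error $r$. The next theorem rules out arbitrary precision.

### B. The capacity cannot be computed

**Theorem 3.** *Fix a computable $r\in(0,\infty)$. An algorithm maps each Turing machine to a rational channel $W$ with strictly positive entries and to rationals $c_0<c_1$, such that $C(W,r)\ge c_1$ if the machine halts and $C(W,r)\le c_0$ otherwise.*

**Constructing the channel:** Take the graph of Lemma 1 and the constants of Theorem 1. Choose, in order, rationals $\delta\in(0,1]$ and $\eta\in(0,\frac14]$ and an integer $N$ with
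$$(1+\delta)^2\kappa<k,\qquad \eta<e^{-r},\qquad 4K^2L(2\eta\delta)^\beta\le\delta,\qquad N\ge\frac{4L^2}{\eta^2\delta}.\tag{3}$$
Put $\Gamma_0=(1+\delta)\kappa\eta N$ and $\Gamma_1=k\eta N/(1+\delta)$, so that $\Gamma_0<\Gamma_1$. Define a channel from $\mathcal Z$ to $\mathcal Z$ by
$$U(z'|z)=\eta\,\mathbf 1[z'=z]+V(z'|z),\qquad V(z'|z)=\frac{\eta\delta}{LN}+(1-\eta-\eta\delta)\frac{\mathbf 1[x\sim x']}{N\deg x}.$$
This channel rarely delivers its input. Usually it moves to a conflicting vertex and destroys $u$, an event that (T) detects with certainty. We will use
$$V(z'|z)\le\frac1N,\qquad U(z'|z)\ge\frac{\eta\delta}{LN}\,(2\eta\delta)^{-\mathbf 1[x\sim x']}.\tag{4}$$
Finally, $W_\theta$ applies $U$ with probability $\theta$ and otherwise outputs an erasure symbol.

**Lemma 2.** *If the graph is frustrated, every $(n,M)$ code for $W_\theta$ satisfies*
$$M(1-\varepsilon)^2P_{\rm acc}\le16(1-\theta+\theta\Gamma_0)^n .$$

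*Proof.* Put $p=MP_{\rm cor}$ and $w=MP_{\rm acc}$, so that the left side is $p^2/w$. We first treat a code for $U$.

Fix $S\subseteq[n]$ of size $s$. For $z\in\mathcal Z^S$, let $A^S_{z|m}$ be the marginal of Alice's POVM on $S$. Let $B^S_{m|z}$ be Bob's operator averaged uniformly over the output letters outside $S$. Expand $U^n$ according to the set of positions that use the first term of $U$. The first bound in (4) gives
$$p\le\sum_S\eta^sL^{n-s}\sum_{m}\sum_{z\in\mathcal Z^S}\langle A^S_{z|m}B^S_{m|z}\rangle.\tag{5}$$

Define effects $A_z=\phi_1(\sum_mA^S_{z|m})$ and $B_z=\sum_mB^S_{m|z}$. By Lemma A.2, $\frac12A^S_{z|m}\le A_z\le\sum_{m'}A^S_{z|m'}$. Hence the sum over $m,z$ in (5) is at most $2\sum_z\langle A_zB_z\rangle$. The second bound in (4) gives
$$\sum_{D(z,z')>\beta s}\langle A_zB_{z'}\rangle\le w\,(\eta\delta)^{-n}(LN)^s(2\eta\delta)^{\beta s}.$$
Apply Theorem 1 at blocklength $s$ and sum over $S$:
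$$p\le2(\eta\kappa N+L)^n+2\sqrt w\left(K\sqrt{\frac{\eta NL(2\eta\delta)^\beta}{\delta}}+\frac{L}{\sqrt{\eta\delta}}\right)^n .$$
By (3), $\eta\kappa N+L\le\Gamma_0$, and each term in the last bracket is at most $\frac12\sqrt{\eta N}\le\frac12\sqrt{\Gamma_0}$. So $p\le2\Gamma_0^n+2\sqrt{w\Gamma_0^n}$. Using this when $w\ge\Gamma_0^n$, and $p\le w$ otherwise, we get $p\le4\sqrt{w\Gamma_0^n}$.

For $W_\theta$, condition on the set $S$ of unerased positions. This gives a code for $|S|$ uses of $U$, with parameters $p_S$ and $w_S$. By Cauchy–Schwarz,
$$p=\mathbb E\,p_S\le4\,\mathbb E\sqrt{w_S\Gamma_0^{|S|}}\le4\sqrt{w(1-\theta+\theta\Gamma_0)^n}.\qquad∎$$

*Proof of Theorem 3.* If the machine does not halt, Lemma 2 gives
$$C(W_\theta,r)\le r+\log(1-\theta+\theta\Gamma_0).\tag{6}$$

If it halts, (T) is available. To send a letter $(q,u)$, Alice obtains an answer $a$ and inputs $((q,a),u)$. On receiving $((q',a'),u')$, Bob tests $(q',a')$ and records $(q',u')$ if it passes. By (T), he records a given letter with probability
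$$\theta\eta\Big(\mathbf 1[(q',u')=(q,u)]+\frac{\delta}{LN}\Big).$$
These probabilities sum to at most $\theta\eta(1+\delta)$.

Let $0<\theta<1$, $\varphi=\theta\Gamma_1/(1-\theta+\theta\Gamma_1)$ and $j=\lfloor\varphi n\rfloor$. Draw $M=\lfloor\frac1n(kN/(1+\delta))^j\rfloor$ independent uniform codewords from $([k]\times[N])^n$. Bob accepts if exactly $j$ positions are unerased, all $j$ tests pass, and exactly one codeword agrees with the recorded letters. With $\pi_n=\binom nj(\theta\eta)^j(1-\theta)^{n-j}$, the union bound gives
$$P_{\rm cor}\ge\pi_n\big(1-\tfrac1n\big),\qquad P_{\rm acc}-P_{\rm cor}\le\pi_n(1+\delta)^jM(kN)^{-j}\le\frac{\pi_n}n .$$
Thus $\varepsilon\to0$, the rate is $R_\theta=\varphi\log(\Gamma_1/\eta)$, and the acceptance exponent is at most
$$r_\theta=\varphi\log\frac{\varphi}{\theta\eta}+(1-\varphi)\log\frac{1-\varphi}{1-\theta}=R_\theta-\log(1-\theta+\theta\Gamma_1).$$

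The last expression is continuous on $[0,1]$. It equals $0$ at $\theta=0$ and $\log(1/\eta)>r$ at $\theta=1$. Since $\Gamma_1>\Gamma_0$, every $\theta$ slightly below the smallest solution of $r_\theta=r$ satisfies
$$r_\theta<r,\qquad R_\theta>r+\log(1-\theta+\theta\Gamma_0).$$
These strict inequalities involve only computable numbers, so a search finds a rational $\theta$ satisfying them. Output $W_\theta$ and rationals $c_0<c_1$ between the right side of (6) and $R_\theta$. ∎

**Corollary 1.** *On rational channels, $W\mapsto C(W,r)$ is computable if and only if $r\in\{0,\infty\}$. For computable $r\in(0,\infty)$, deciding whether $C(W,r)$ exceeds a given rational is RE-complete. If $r$ is part of the input, no fixed additive error can be guaranteed.*

*Proof.* The two endpoints follow from [4]–[6], and computable $r\in(0,\infty)$ is covered by Theorem 3.

For the noiseless bit, $MP_{\rm cor}\le2^n$. Giving $2^n-1$ messages their own words and rejecting the remaining word shows that its capacity is exactly $r+\log2$. An algorithm for $C(\cdot,r)$ would therefore compute $r$, which covers uncomputable $r$.

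Membership in RE follows from (2) by enumerating the dense set of codes whose entries have rational real and imaginary parts. Finally, $C(W^t,tr)=tC(W,r)$ enlarges the gap in Theorem 3 by any integer factor $t$. ∎

**Corollary 2.** *For every $0<r<\infty$, there is a channel on which nonsignalling assistance achieves a rate strictly above $C(W,r)$ at acceptance exponent $r$.*

*Proof.* Apply the construction to Example 1. The bound (6) holds, while the coding scheme uses only (T). Computability of $r$ was needed only to find the parameters. ∎

## V. Case: Acceptance Stays Bounded Away from Zero, i.e. $P_{\rm acc}\ge\alpha$

**Theorem 4.** *Fix $\alpha\in(0,1]$. An algorithm maps each Turing machine and integer $\Delta>0$ to a rational channel $W$ and rationals $R>0$ and $c$, such that $E(W,R,\alpha)\ge c+\Delta$ if the machine halts and $E(W,R,\alpha)\le c$ otherwise.*

Write $z\approx z'$ if $z=z'$ or $D(z,z')>\beta n$. A small error only separates words belonging to different messages, whereas (1) involves all pairs of words. The next lemma closes this gap.

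**Lemma 3.** *Let the graph be frustrated and $N\ge(KL)^2$. Let $\{A_{z|m}\}_{z\in\mathcal Z^n}$ be POVMs of Alice and $T_{z,m}$ effects of Bob. Then*
$$\sum_{m\ne m'}\sum_{z\approx z'}\langle A_{z|m}T_{z',m'}\rangle\le1\quad\Longrightarrow\quad\sum_{m,z}\langle A_{z|m}T_{z,m}\rangle\le13(\kappa N)^n.\tag{7}$$

*Proof.* Put $A_z=\phi_1(\sum_mA_{z|m})$ and $B_z=\phi_1(\sum_mT_{z,m})$. For each $z$, apply Lemma A.2 and then (A2) to the families indexed by $m$. Summing over $z$ shows that the last sum in (7) is at most $4\sum_z\langle A_zB_z\rangle+1$.

The operators $A_{x|m}=\sum_uA_{(x,u)|m}$ are effects. For each $x$ and $z'$, (A2) therefore gives
$$\sum_u\langle A_{(x,u)}B_{z'}\rangle\le\sum_{m,m'}\langle A_{x|m}T_{z',m'}\rangle\le1+2\sum_{m\ne m'}\langle A_{x|m}T_{z',m'}\rangle .$$
Sum this over the pairs $(x,z')$ with more than $\beta n$ conflicts. The last sum in (1) is then at most $(L^2N)^n+2\le3(L^2N)^n$. Hence
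$$\sum_z\langle A_zB_z\rangle\le(\kappa N)^n+\sqrt3\,(KL\sqrt N)^n\le3(\kappa N)^n.\qquad∎$$

**Constructing the channel:** Take the graph of Lemma 1. Choose integers $N\ge(KL)^2$ and $b\ge1/\beta$, and a rational $R$ with $\log(\kappa N)<R<\log(kN)$. Choose a rational $\sigma\in(0,\frac18)$, put $\nu=\sigma/(b+1)$, and choose an integer $N'$, so that
$$8\sigma\log\frac{ekN}{8\sigma}<\log(kN)-R,\qquad \nu\log N'>R+\log2.\tag{8}$$
The input alphabet is $\Xi=\mathcal Z\times[N']$, with letters $\xi=(z,v)=(x,u,v)$. Define a cost, extended additively to words, by
$$d(\xi,\xi')=\begin{cases}1,&x\sim x',\\ b,&z=z',\\ b+1,&\text{otherwise.}\end{cases}$$
Since $b\beta\ge1$, words of length $n$ satisfy
$$z\approx z'\ \Longrightarrow\ d(\xi,\xi')\le bn.\tag{9}$$

Choose a rational $\tau>0$ with $|\Xi|\tau\le\nu/2$, $\tau^\sigma\le|\Xi|^{-5}$ and $3\sigma\log(1/\tau)>\Delta$. On input $\xi$, the channel draws each $\xi'\ne\xi$ with probability $\tau^{d(\xi,\xi')}$, and draws $\xi'=\xi$ otherwise. The latter has probability at least $1-\nu/2\ge\tau^{d(\xi,\xi)}$. The output depends on $\alpha$.

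- **Case C1** ($\alpha<1$): the output is $\xi'$.
- **Case C2** ($\alpha=1$): the output is the unordered set $\{\xi,\xi'\}$.

*Proof of Theorem 4.* Let $M=\lceil e^{nR}\rceil\le|\Xi|^n$. We show that $E\ge(b+5\sigma)\log(1/\tau)$ if the machine halts and $E\le(b+2\sigma)\log(1/\tau)$ otherwise. These bounds differ by more than $\Delta$, which gives $c$.

*The machine halts.* By (8) and the Gilbert–Varshamov bound, for large $n$ there are $M$ words over $[k]\times[N]$ at mutual Hamming distance at least $8\sigma n$. There are also $M$ words over $[N']$ at mutual distance at least $(1-\nu)n$. Pair them into codewords with letters $\zeta=(q,u,v)$, and define the additive cost
$$d^*(\zeta,\zeta')=b\,\mathbf 1[v\ne v']+\mathbf 1[(q,u)\ne(q',u')].$$
Distinct codewords have $d^*\ge(b+7\sigma)n$.

To send $\zeta$, Alice obtains an answer to $q$ and appends it. At each position Bob forms a list of letters, dropping the answers. In C1 he lists the received letter if its vertex passes the test. In C2 he lists all received letters, except that a conflicting pair is first reduced to its true member by (T).

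An input that conflicts with the true one thus never contributes to the list, and $d\ge d^*$ for non-conflicting inputs. So any letter $\zeta'$ is listed with probability at most $\ell\tau^{d^*(\zeta,\zeta')}$, independently across positions.

Call a codeword a *candidate* if it is listed in all but at most $\nu n$ positions. Some wrong codeword is a candidate with probability at most
$$M(2\ell)^n\tau^{(b+7\sigma)n-(b+1)\nu n}\le\tau^{(b+5\sigma)n}.$$
In C1, the sent codeword is a candidate with probability tending to one. Bob accepts when the candidate is unique, so $P_{\rm acc}\to1$. In C2, the sent codeword is always a candidate. Bob declares any candidate, so $P_{\rm acc}=1$. This proves the lower bound.

*The machine does not halt.* Suppose that for arbitrarily large $n$ some code has $P_{\rm acc}\ge\alpha$ and $\varepsilon\le\tau^{(b+2\sigma)n}$. Then
$$\sum_{m\ne m'}P(m'|m)\le M\tau^{(b+2\sigma)n}.\tag{10}$$
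Put $A_{z|m}=\sum_vA_{(z,v)|m}$. We construct effects satisfying the hypothesis of (7) for which the last sum in (7) is at least $\alpha M/4$. This contradicts $R>\log(\kappa N)$.

**C1.** With $d_H$ the Hamming distance, put
$$T_{\xi,m}=\sum_{o:\,d_H(o,\xi)\le\nu n}W^n(o|\xi)B_{m|o},\qquad T_{z,m}=\phi_1\Big(\sum_vT_{(z,v),m}\Big).$$
The probability that more than $\nu n$ letters change tends to zero, uniformly in the input. Hence $\sum_{m,\xi}\langle A_{\xi|m}T_{\xi,m}\rangle\ge\alpha M/2$ for large $n$. By Lemma A.2, the last sum in (7) is at least $\alpha M/4$.

If $z\approx z'$ and $d_H(o,\xi')\le\nu n$, then (9) gives $d(\xi,o)\le(b+\sigma)n$, so $W^n(o|\xi)\ge\tau^{(b+\sigma)n}$. Therefore
$$\langle A_{\xi|m}T_{\xi',m'}\rangle\le\tau^{-(b+\sigma)n}\sum_oW^n(o|\xi)\langle A_{\xi|m}B_{m'|o}\rangle .$$
By (10) and Lemma A.2, the first sum in (7) is at most $|\Xi|^nM\tau^{\sigma n}\le1$.

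**C2.** Let $\rho_{\xi|m}=\operatorname{Tr}_A[(A_{\xi|m}\otimes I)\omega]$ and $\rho_{z|m}=\sum_v\rho_{(z,v)|m}$. We use three standard properties of $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1$ on positive operators. It does not decrease under measurement. It is subadditive in each argument, because $\operatorname{Tr}\sqrt{\cdot}$ is. By the Powers–Størmer inequality, the Helstrom test $T$ satisfies $\operatorname{Tr}(I-T)\rho+\operatorname{Tr}T\rho'\le F(\rho,\rho')$.

Let $m\ne m'$ and $z\approx z'$. By (9), the output $o=(\{\xi_i,\xi_i'\})_i$ has probability at least $\tau^{bn}$ under both $\xi$ and $\xi'$. Since Bob never rejects, (10) gives
$$\operatorname{Tr}(I-B_{m|o})\rho_{\xi|m}+\operatorname{Tr}B_{m|o}\rho_{\xi'|m'}\le M\tau^{2\sigma n}.$$
Hence $F(\rho_{\xi|m},\rho_{\xi'|m'})\le2\sqrt M\,\tau^{\sigma n}$.

Let $T_{z,m}$ be the Helstrom test for $\rho_{z|m}$ against $\sum_{m'\ne m}\sum_{z'\approx z}\rho_{z'|m'}$. Summed over $z$ and $m$, the errors of these tests are at most $2M^{5/2}|\Xi|^{2n}\tau^{\sigma n}\le1$. So the first sum in (7) is at most $1$, and the last is at least $M-1\ge M/4$. ∎

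**Remark 3.** In both channels every two inputs have a common output, so the entanglement-assisted zero-error capacity is zero. Theorem 4 therefore does not arise from a jump of the exponent at the zero-error capacity. The use of orthogonal projections to resolve an ambiguous output comes from [18].

## VI. Conclusions

The postselected entanglement-assisted capacity at acceptance exponent $0<r<\infty$ is given by (2), and no computable expression can replace this formula, even for classical channels. The single-letter results at $r=0$ and $r=\infty$ are the only exceptions. The error exponent is uncomputable at every constant acceptance level.

Our channels have alphabets that grow with the Turing machine, so fixed alphabets and special families may still admit formulas. At fixed $r$, the gap in Theorem 3 also depends on the machine. Remark 2 gives a computable interval of length $r$ containing $C(W,r)$. Whether a uniformly shorter one exists remains open.

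## Appendix A: Two Operator Lemmas

Here $\omega\ge0$ need not be normalized. The first lemma is a form of the pretty good measurement argument of Barnum and Knill [19].

**Lemma A.1.** *For effects $A_i$ and Hermitian operators $H_i$ of Bob,*
$$2\sum_i\langle A_iH_i\rangle-\sum_{i,j}\langle A_iH_j^2\rangle\le\operatorname{Tr}\omega.\tag{A1}$$
*Consequently, for effects $B_i$,*
$$\sum_i\langle A_iB_i\rangle\le\operatorname{Tr}\omega+\sum_{i\ne j}\langle A_iB_j\rangle,\tag{A2}$$
$$\Big(\sum_i\langle A_iB_i\rangle\Big)^2\le\operatorname{Tr}\omega\,\sum_{i,j}\langle A_iB_j\rangle.\tag{A3}$$

*Proof.* Let $\gamma=\operatorname{Tr}_A\omega$, $\rho_i=\operatorname{Tr}_A[(A_i\otimes I)\omega]\le\gamma$ and $\rho=\sum_i\rho_i$. With inverses taken on the support, put $X_i=\rho^{-1/4}\rho_i\rho^{-1/4}$ and $Y_i=\rho^{1/4}H_i\rho^{1/4}$. Then
$$2\langle A_iH_i\rangle=2\operatorname{Tr}X_iY_i\le\operatorname{Tr}X_i^2+\operatorname{Tr}Y_i^2 .$$
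Cauchy–Schwarz gives $\operatorname{Tr}Y_i^2\le\operatorname{Tr}\rho H_i^2$. Also
$$\sum_i\operatorname{Tr}X_i^2\le\sum_i\operatorname{Tr}\big(\gamma\,\rho^{-1/2}\rho_i\rho^{-1/2}\big)\le\operatorname{Tr}\gamma .$$
This proves (A1). Now take $H_i=\lambda B_i$ and use $B_i^2\le B_i$. Setting $\lambda=1$ gives (A2), and optimizing over $\lambda$ gives (A3). ∎

**Lemma A.2.** *For effects $A_i$ and $B_j$, put $\bar A=\phi_t(\sum_iA_i)$ and $\bar B=\phi_t(\sum_jB_j)$. These are effects, with $\frac t{t+1}A_i\le\bar A\le t\sum_{i'}A_{i'}$ and likewise for $\bar B$. Moreover, there are effects $A_i',B_j'$ and an operator $\omega'\ge0$ with*
$$\langle A_i'B_j'\rangle_{\omega'}=\langle A_iB_j\rangle_\omega\ \text{ for all }i,j,\qquad\operatorname{Tr}\omega'=(1+1/t)^2\langle\bar A\bar B\rangle_\omega .$$

*Proof.* The function $\phi_t$ is operator monotone, so $\bar A\ge\phi_t(A_i)\ge\frac t{t+1}A_i$. The upper bounds are scalar inequalities. Take $A_i'=\frac t{t+1}\bar A^{-1/2}A_i\bar A^{-1/2}$, define $B'_j$ likewise, and put $\omega'=(1+1/t)^2Z\omega Z$ with $Z=\bar A^{1/2}\otimes\bar B^{1/2}$. ∎

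## Appendix B: Proof of Theorem 1

Throughout, the graph is frustrated and $A_x,B_x$ are arbitrary effects. Put $g=(80\ell^2)^{-2}$.

**Lemma B.1 (One position).** *For every $\omega\ge0$,*
$$\sum_{x\in\mathcal X}\langle A_xB_x\rangle\le(k-g)\operatorname{Tr}\omega+2\sum_{x\sim y}\langle A_xB_y\rangle .$$

*Proof.* Normalize $\operatorname{Tr}\omega=1$ and put $h=\sum_{x\sim y}\langle A_xB_y\rangle$. For each question define
$$p_q=\sum_a\langle A_{q,a}B_{q,a}\rangle,\qquad h_q=\sum_{a\ne a'}\langle A_{q,a}B_{q,a'}\rangle,\qquad s_q=1-p_q+h_q .$$
By (A2), $s_q\ge0$. Suppose that the lemma fails. Since $\sum_qh_q\le h$, we get $\sum_qs_q<g-h$. So $h<g$ and every $s_q<g$.

Apply (A1) with $H_a=B_{q,a}+\lambda(I-B_{q,a})$, where $\lambda>0$. Convexity gives $H_a^2\le B_{q,a}+\lambda^2I$, and hence
$$2\lambda\sum_a\langle A_{q,a}(I-B_{q,a})\rangle\le s_q+\lambda^2\ell^2 .$$
Optimizing over $\lambda$ bounds this sum by $\ell\sqrt{s_q}$. The same holds with the parties exchanged. Commuting effects satisfy $(A-B)^2\le A(I-B)+(I-A)B$, so
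$$\sum_a\langle(A_{q,a}-B_{q,a})^2\rangle\le2\ell\sqrt{s_q}.$$

Put $X_q=\sum_aA_{q,a}$ and $Y_q=\sum_aB_{q,a}$. Cauchy–Schwarz gives $\langle(X_q-Y_q)^2\rangle\le2\ell^2\sqrt{s_q}$. Since $\langle X_q\rangle,\langle Y_q\rangle\ge p_q$, we also have $\langle(I-X_q)(I-Y_q)\rangle\le s_q$. Together these give
$$\langle(I-X_q)^2\rangle+\langle(I-Y_q)^2\rangle\le2\ell^2\sqrt g+2g.\tag{B1}$$

Choose POVMs $\{\tilde A_{q,a}\}_a$ and $\{\tilde B_{q,a}\}_a$ with $A_{q,a}=X_q^{1/2}\tilde A_{q,a}X_q^{1/2}$ and $B_{q,a}=Y_q^{1/2}\tilde B_{q,a}Y_q^{1/2}$. Fix $q,q'$. Let $\Lambda\le I$ be the sum of $\tilde A_{q,a}\otimes\tilde B_{q',a'}$ over conflicting answers, and let $Z=X_q^{1/2}\otimes Y_{q'}^{1/2}$. Then
$$\Lambda\le2Z\Lambda Z+2(I-Z)^2,\qquad\langle Z\Lambda Z\rangle\le h .$$
A geometric mean lies between its two arguments, so $(I-Z)^2\le(I-X_q)^2+(I-Y_{q'})^2$. By (B1),
$$\langle\Lambda\rangle\le8\ell^2\sqrt g+10g<\tfrac18 .$$
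This holds for all $q,q'$, which contradicts frustration. ∎

Choose an integer $t$ with $\kappa_1=(1+1/t)^2(k-g)<k$, and put $K_1=\max\{k,2(t+1)^2\}$.

**Lemma B.2 (Many positions).** *For every $n\ge0$ and $\omega\ge0$,*
$$\sum_{x\in\mathcal X^n}\langle A_xB_x\rangle\le\kappa_1^n\operatorname{Tr}\omega+K_1^n\sum_{D(x,y)\ge1}\langle A_xB_y\rangle .$$

*Proof.* We use induction, the case $n=0$ being trivial. For each first letter $x_1$, apply Lemma A.2 to the effects indexed by words beginning with $x_1$, obtaining $\bar A_{x_1}$ and $\bar B_{x_1}$. Apply the induction hypothesis to the resulting $A',B',\omega'$ and sum over $x_1$:
$$\sum_x\langle A_xB_x\rangle\le\kappa_1^{n-1}(1+1/t)^2\sum_{x_1}\langle\bar A_{x_1}\bar B_{x_1}\rangle+K_1^{n-1}\sum_{x_1=y_1,\ D(x,y)\ge1}\langle A_xB_y\rangle .$$
Lemma B.1 and the upper bounds in Lemma A.2 give
$$\sum_{x_1}\langle\bar A_{x_1}\bar B_{x_1}\rangle\le(k-g)\operatorname{Tr}\omega+2t^2\sum_{x,y:\ x_1\sim y_1}\langle A_xB_y\rangle .$$
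The two sums over $(x,y)$ range over disjoint sets of pairs with $D(x,y)\ge1$. After substitution, both have coefficients at most $K_1^n$. ∎

It remains to remove the pairs with few conflicts. We do so by tensoring with a measurement whose amplitude vanishes on them. Realizing a zero pattern through a low-rank matrix is an idea from nondeterministic quantum communication [20].

**Proof of Theorem 1.** Choose rationals $\beta\in(0,1)$ and $\mu\ge(eL/\beta)^{3\beta}$ with $\kappa=\mu\kappa_1<k$. This is possible because $(eL/\beta)^{3\beta}\to1$ as $\beta\to0$.

Consider the pairs $(S,\chi)$ with $S\subseteq[n]$, $|S|\le\beta n$ and $\chi\in\mathcal X^S$. Their number $J$ is at most $(eL/\beta)^{\beta n}$, so $J^3\le\mu^n$. Define vectors in $\mathbb R^J$ by
$$f_x(S,\chi)=\mathbf 1[x_S=\chi],\qquad f'_y(S,\chi)=(-1)^{|S|}\,\mathbf 1[\chi_i\sim y_i\text{ for all }i\in S].$$
The product $f_x\cdot f'_y$ is the sum of $(-1)^{|S|}$ over sets of at most $\beta n$ conflicting positions. It equals $1$ if $D(x,y)=0$, and $0$ if $1\le D(x,y)\le\beta n$.

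Add a maximally entangled state of dimension $J$. Tensor $A_x$ with the effect $|f_x\rangle\langle f_x|/J$, and $B_y$ with $|f'_y\rangle\langle f'_y|/J$. This multiplies $\langle A_xB_y\rangle$ by $(f_x\cdot f'_y)^2/J^3\le1$. For a normalized state, Lemma B.2 now gives
$$\sum_x\langle A_xB_x\rangle\le\kappa^n+(\mu K_1)^n\sum_{D(x,y)>\beta n}\langle A_xB_y\rangle.\tag{B2}$$

Apply (B2) to $A_{(x,u)},B_{(x,u)}$ for each $u\in[N]^n$, and sum over $u$. For fixed $x,y$, (A3) gives
$$\sum_u\langle A_{(x,u)}B_{(y,u)}\rangle\le\Big(\sum_{u,u'}\langle A_{(x,u)}B_{(y,u')}\rangle\Big)^{1/2}.$$
Cauchy–Schwarz over the at most $L^{2n}$ pairs $(x,y)$ yields (1), with $K=\mu K_1L$. ∎
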